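# Low-Bandwidth Matrix Multiplication with One General Matrix: Tight Unconditional Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta et al. (SIROCCO 2025) classified the round complexity of computing $X=AB$ for $n\times n$ matrices on $n$ computers, according to the sparsity of $A$, $B$ and $X$. The sparsity structure is known in advance, and each computer can send and receive one $O(\log n)$-bit message per round. Their classification has one outlier, in which two matrices have at most $d$ nonzeros per row and column and the third is general. They asked whether it is harder than the case of three such sparse matrices, now known to be solvable in $O(d^{3/2})$ rounds.

We show that the outlier needs $\Omega(d^2)$ rounds for all $d\le\sqrt n$, which is tight. The bound holds over finite fields with $n^{\Theta(1)}$ elements and for arbitrary randomized algorithms. The algorithm may choose, based on the sparsity structure, which computer holds each element, provided that the sparse matrices are spread evenly.

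In the same setting we obtain two further results:

1. With exactly one general matrix and $d\le \sqrt n$, the complexity is $\Theta(d^2)$, $\Theta(d^2+\log n)$ or $\Theta(d\sqrt n)$. We determine which one for every combination of their sparsity families.
2. With exactly two general matrices and constant $d\ge3$, the complexity is $\Theta(n)$. The previous lower bound was $\Omega(\sqrt n)$.

All of these bounds hold whichever of the three matrices is the output.

## 1 Introduction

In this work we ask how far the results of Gupta, Korhonen, Studený, Suomela and Vahidi [1] on sparse matrix multiplication can be improved when some of the matrices are general. We show that one of their algorithms is optimal, and we strengthen their routing lower bounds and extend them to all permutations of the matrices.

### 1.1 Setting and prior work

In the low-bandwidth model, $n$ computers work in synchronous rounds, and a round lets each of them send one message and receive one message of $O(\log n)$ bits. The goal is to compute certain elements of $X=AB$. The *support* lists the elements of $A$ and $B$ that may be nonzero and the elements of $X$ that are wanted. It is known before the values are revealed.

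The following families of supports are studied in [1]:

- $\mathsf{US}$: every row and every column has at most $d$ elements.
- $\mathsf{RS}$ and $\mathsf{CS}$: the same bound for rows only, or for columns only.
- $\mathsf{BD}$: the bipartite graph of the matrix is $d$-degenerate.
- $\mathsf{AS}$: the matrix has at most $dn$ elements.
- $\mathsf{GM}$: no restriction.

We call a matrix *general* if its family is $\mathsf{GM}$, and *sparse* otherwise. An expression such as $\mathsf{US}\times\mathsf{GM}=\mathsf{US}$ gives the families of $A$, $B$ and $X$. A bracket such as $[\mathsf{US}:\mathsf{US}:\mathsf{GM}]$ stands for all orderings of the three families.

For $[\mathsf{US}:\mathsf{US}:\mathsf{US}]$ over fields, the trivial bound of $O(d^2)$ rounds was improved to $O(d^{1.907})$ in [2], to $O(d^{1.832})$ in [1], and recently to $O(d^{3/2})$ in [3]. The authors of [1] point out three gaps in their classification of the other cases:

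1. Is the outlier $[\mathsf{US}:\mathsf{US}:\mathsf{GM}]$ strictly harder than $[\mathsf{US}:\mathsf{US}:\mathsf{US}]$?
2. Can their $O(d^2+\log n)$-round algorithms be made subquadratic in $d$?
3. Do their $\Omega(\sqrt n)$ lower bounds extend to the permutations with a sparse output, such as $\mathsf{GM}\times\mathsf{GM}=\mathsf{US}$ and $\mathsf{BD}\times\mathsf{GM}=\mathsf{BD}$?

We answer the first and third questions positively. We answer the second negatively for the algorithm for $[\mathsf{US}:\mathsf{AS}:\mathsf{GM}]$. As in [1], a lower bound has to hold for every *layout*, that is, for every assignment of matrix elements to computers, including one tailored to the support.

### 1.2 Contribution 1: the outlier needs quadratic time

Our main result, Theorem 4.1, is that $[\mathsf{US}:\mathsf{US}:\mathsf{GM}]$ requires $\Omega(d^2)$ rounds for all $d\le\sqrt n$, over fields with $n^{\Theta(1)}$ elements. The range of $d$ cannot be extended by more than a constant factor, since $O(d\sqrt n)$ rounds always suffice (Lemma 6.4).

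The difficulty lies in the freedom to choose the layout. A product of two uniformly sparse matrices can have $d^2$ nonzeros per computer, but this alone forces nothing. Suppose that each $X_{ik}$ consists of a single term $A_{ij}B_{jk}$. Then computer $j$ can hold column $j$ of $A$, row $j$ of $B$, and the $d^2$ outputs that they produce, and nobody has to communicate. If instead the matrices are block diagonal, each output has $d$ terms, but there are few outputs and subquadratic algorithms apply.

We construct a support between these extremes. Its product is a sum of 32 products of the first kind, each of which is free in a layout of its own. We prove that no layout suits their sum: for a constant $c>0$, every set of $s\le cd^2$ elements of the general matrix interacts with $\Omega(s)$ elements of the sparse matrices. Our argument uses rows and columns together, and this is how it reaches $d=\sqrt n$ without losing a logarithmic factor.

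### 1.3 Contribution 2: the other cases with general matrices

We also determine the complexity of every other case with one general matrix for $d\le\sqrt n$ (Theorem 6.6), and of every case with two general matrices for constant $d\ge3$ (Theorem 6.7). Table 1 gives an overview; the theorems also cover $\mathsf{RS}$ and $\mathsf{CS}$.

**Table 1.** Complexity with the best layout, for $d\le\sqrt n$ and fields with $n^{\Theta(1)}$ elements. Here $1\le\lambda\le4/3$ is the round exponent of dense multiplication. The bounds marked † were proved only for a general output matrix.

| Sparsity | Previous lower bound | This work |
|---|---|---|
| $[\mathsf{US}:\mathsf{US}:\mathsf{GM}]$ | $\Omega(d^\lambda)$ [1] | $\Theta(d^2)$ |
| $[\mathsf{US}:\mathsf{BD}:\mathsf{GM}]$, $[\mathsf{US}:\mathsf{AS}:\mathsf{GM}]$ | $\Omega(d^\lambda+\log n)$ [1] | $\Theta(d^2+\log n)$ |
| $[\mathsf{BD}:\mathsf{BD}:\mathsf{GM}],\dots,[\mathsf{AS}:\mathsf{AS}:\mathsf{GM}]$ | $\Omega(d\sqrt n)$ † [4] | $\Theta(d\sqrt n)$ |
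| $[\mathsf{US}:\mathsf{GM}:\mathsf{GM}]$, $d=2$ | $\Omega(\sqrt n)$ † [1] | $\Theta(\sqrt n)$ |
| $[\mathsf{US}:\mathsf{GM}:\mathsf{GM}],\dots,[\mathsf{AS}:\mathsf{GM}:\mathsf{GM}]$, constant $d\ge3$ | $\Omega(\sqrt n)$ † [1] | $\Theta(n)$ |

The last two rows show that the bound of [1] for $[\mathsf{US}:\mathsf{GM}:\mathsf{GM}]$ is tight for $d=2$, and that one more element per row and column squares the complexity.

### 1.4 Key conceptual message: the simple algorithms are optimal

The algorithms behind Table 1 form the products $A_{ij}B_{jk}$ one at a time and work over every semiring. The lower bounds allow any local computation and any encoding of the messages. Hence, in these ranges of parameters, fast matrix multiplication, coding and randomization cannot improve the worst case by more than a constant factor.

### 1.5 Related work and applications

The closest earlier results are the routing bounds of [1, Section 6.3] and the work of Gupta, Suomela and Vahidi [4]. The latter proves that multiplying an $n\times d$ matrix by a $d\times n$ matrix takes $\Theta(d\sqrt n)$ rounds deterministically for $d\le\sqrt n$.

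From these two papers we take the idea of separating one computer from the rest and fixing one matrix to a $0/1$ pattern that depends on the layout. Lemma 5.2 is the argument of [4], recast so that it covers all permutations. The hard instances of [1, 4] with one general matrix have dense rows or columns in the sparse matrices, so they do not apply to the outlier.

Lower bounds for the best partition of the input are a classical topic in communication complexity [5]. The estimate for a single line in Section 4.3 is the usual union bound for unbalanced expanders, as used in highly independent hashing [6, 7]. The new part is the two-sided construction and its analysis. Our algorithms only combine [1, Lemma 3.1] with standard block layouts.

Many communication lower bounds for sparse products count the elements touched by a set of scalar multiplications [8, 9, 10]. They assume that the algorithm performs these multiplications, and we make no such assumption.

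Our lower bounds also apply to Boolean matrix multiplication and to triangle detection in a subgraph of the support, with the loss of a factor $\log n$ (Remark 3.3).

### 1.6 Open questions for future work

Our method cannot prove a bound larger than the number of elements that one computer holds. It therefore gives nothing beyond $\Omega(d)$ when all three matrices are sparse, and it does not address the second question above for $[\mathsf{BD}:\mathsf{AS}:\mathsf{AS}]$.

We also leave a gap for one general matrix with $d\gg\sqrt n$, and for two general matrices with growing $d$. In both regimes, a lower bound superlinear in $n$ would imply the same for dense multiplication. Finally, our hard support is random, and it would be interesting to have an explicit one.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and assume that $n$ is sufficiently large.

### 2.1 Supports, layouts and algorithms

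We view a support as a tripartite graph with $n$ nodes in each of the classes $I$, $J$ and $K$. The edges of $A$ join $I$ to $J$, those of $B$ join $J$ to $K$, and those of $X$ join $I$ to $K$. Each triangle $\{i,j,k\}$ contributes the term $A_{ij}B_{jk}$ to $X_{ik}$. To *process* a triangle is to add this term to the output.

A *layout* assigns each edge to one computer, which *holds* it. The holder of an input edge initially knows its value, and the holder of an output edge must report its value. The layout may depend on the support, but not on the values or the random bits.

A computer may hold $O(d)$ edges of each sparse matrix. Our lower bounds put no limit on the number of general edges per computer. Our algorithms accept any layout of the sparse matrices, and they choose a layout with at most $n$ edges of each general matrix per computer. The *complexity* of an operation is the number of rounds needed for the worst support with the best layout.

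Lower bounds are over a finite field $\mathbb F$ with $q=n^{\Theta(1)}$ elements, so that an element has about the size of a message. They apply to algorithms with shared randomness that always respect the bandwidth limits, always stop within $T$ rounds, and on every input produce the whole output correctly with probability at least $2/3$. By convention $T\ge1$.

Upper bounds are deterministic and hold over every semiring whose elements fit in a message.

### 2.2 Middle nodes and capped families

We consider operations with exactly one or exactly two general matrices. In both cases one matrix differs from the other two in being general or sparse. We rename the classes $I,J,K$ as $V_0,V_1,V_2$ so that this matrix joins $V_1$ to $V_2$. The nodes of $V_0$ are *middle* nodes, and the others are *outer* nodes. Any of the three matrices may be the output.

Suppose that there is one general matrix. We say that the family of a sparse matrix is *capped* if it bounds the degrees of the middle nodes by $d$. Thus $\mathsf{US}$ is capped, while $\mathsf{BD}$ and $\mathsf{AS}$ are not. Exactly one of $\mathsf{RS}$ and $\mathsf{CS}$ is capped, depending on the position of the matrix. We use two immediate facts:

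- An uncapped family contains every matrix whose outer nodes have degree at most $d$.
- A capped family other than $\mathsf{US}$ contains every matrix whose middle nodes have degree at most $d$.

## 3 Crossings are expensive

We begin with the tool behind our polynomial lower bounds. It treats the three matrices symmetrically.

**Definition 3.1.** Let $P,Q,R$ be the edge sets of the three matrices, in any order. A *crossing of size $r$* at a computer $v$ consists of

- distinct edges $e_1,\dots,e_r\in P$ that are held by $v$,
- distinct edges $f_1,\dots,f_r\in Q$ that are not held by $v$, and
- a set $Z\subseteq R$,

such that $e_a$ and $f_b$ form a triangle with an edge of $Z$ if and only if $a=b$.

**Lemma 3.2.** If a support and a layout have a crossing of size $r$, then every algorithm for them needs $\Omega(r)$ rounds, whichever matrix is the output.

*Proof.* Alice has $x\in\mathbb F^r$, Bob has $y\in\mathbb F^r$, and they want to compute $\langle x,y\rangle=\sum_a x_ay_a$. Define weights $w(e_a)=x_a$ and $w(f_a)=y_a$. Give weight $1$ to the edges of $Z$ and weight $0$ to all other edges.

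Alice simulates $v$, and Bob simulates all other computers. Each player knows the weights of the edges held on their side. They run the algorithm with the weights of the input edges as the values of $A$ and $B$. One round costs $O(\log n)$ bits, as it suffices to describe the message leaving $v$ and the message entering $v$, with their addresses, or to report that there is none.

Afterwards each player announces the sum of $w(e)X_e$ over the output edges $e$ on their side. If the algorithm is correct, the two announcements add up to
$$
\sum_{\text{triangles }\{i,j,k\}} w(\{i,j\})\,w(\{j,k\})\,w(\{i,k\})=\sum_{a=1}^r x_ay_a .
$$
Here we used the definition of a crossing and the fact that two distinct edges lie in at most one common triangle. So a $T$-round algorithm gives a protocol for the inner product with $c=O(T\log n)$ bits.

It remains to apply the standard discrepancy bound [5, 11], which we include for completeness. Fix the random bits so that the answer $g(x,y)$ is correct for at least $2/3$ of all pairs $(x,y)$. Let $\chi$ be a nontrivial additive character of $\mathbb F$. The matrix with entries $\chi(\langle x,y\rangle)$ has orthogonal rows of length $q^{r/2}$. Hence its sum over any combinatorial rectangle has absolute value at most $q^{3r/2}$.

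The protocol splits the inputs into at most $2^c$ rectangles on which $g$ is constant. Therefore
$$
\frac23-\frac13\le\Bigl|\mathbb E_{x,y}\,\chi\bigl(\langle x,y\rangle-g(x,y)\bigr)\Bigr|\le 2^c q^{-r/2}.
$$
Since $\log q=\Theta(\log n)$, we get $T=\Omega(r)$. ∎

**Remark 3.3.** The same simulation gives two variants.

(a) If the edges $e_a$ are outputs, the bound $\Omega(r)$ holds over every semiring with $n^{\Theta(1)}$ elements. Indeed, Alice's inputs to the algorithm are then fixed, and $X_{e_a}=y_a$. After we fix the random bits, she recovers at least $2/3$ of all vectors $y$ from the transcript. This needs $\Omega(r\log n)$ bits.

(b) Over every semiring with $0\ne1$, every crossing gives a bound of $\Omega(r/\log n)$ rounds. Let $x,y\in\{0,1\}^r$ share at most one $1$. The sum above tells whether they share one, and deciding this needs $\Omega(r)$ bits [12]. The edges of weight $1$ contain a triangle exactly when $x$ and $y$ intersect. So the bound also holds for detecting a triangle in a subgraph of the support, when the holder of each edge knows whether it is present.

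## 4 Lower bound for $[\mathsf{US}:\mathsf{US}:\mathsf{GM}]$

In this section we prove our main result.

**Theorem 4.1.** Let $1\le d\le\sqrt n$, and let $\mathbb F$ be a field with $n^{\Theta(1)}$ elements. For each operation in $[\mathsf{US}:\mathsf{US}:\mathsf{GM}]$ there is a support such that, for every layout, every randomized algorithm over $\mathbb F$ needs $\Omega(d^2)$ rounds.

### 4.1 High-level plan

For a set $S$ of general edges, its *shadow* $\partial S$ is the set of sparse edges that share a triangle with some edge of $S$. The proof has three parts:

1. If each general edge lies in few triangles, then a large shadow gives a large crossing.
2. We build a random gadget with $m^2$ outer nodes on each side, in which the sparse matrices have degree $O(m)$ and each general edge lies in 32 triangles.
3. We show that every set $S$ of at most $m^2$ general edges of the gadget has $|\partial S|\ge|S|/8$.

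We then fill the support with copies of the gadget for $m=\Theta(d)$. We do not optimize the constants.

To see why part 3 needs care, consider one outer node. It has $m^2$ general edges and $O(m)$ sparse edges, and each of the former uses 32 of the latter. If we keep each sparse edge with probability $m^{-1/32}$, then in expectation $m$ general edges keep all their 32 sparse edges at this node. Thus the shadow at a single node can be polynomially smaller than we need. This is the obstruction behind Siegel's lower bound for hashing [6]. We show that it cannot occur at all endpoints of $S$ at once.

### 4.2 Part 1: from shadows to crossings

**Lemma 4.2.** Assume that there is one general matrix and that each general edge lies in at most $\mu$ triangles. If computer $v$ holds a set $S$ of general edges, then there is a crossing at $v$ of size at least $|\partial S|/(2\mu)-O(d)$.

*Proof.* Let $Q$ be a sparse matrix that contains at least half of $\partial S$, and let $F=Q\cap\partial S$. Choose an inclusion-minimal set $S'\subseteq S$ with $F\subseteq\partial S'$. Each general edge has at most $\mu$ edges of $Q$ in its shadow, so $|S'|\ge|F|/\mu$.

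By minimality, each $e\in S'$ has an edge $f(e)\in F$ that shares a triangle with $e$ and with no other edge of $S'$. In particular, the edges $f(e)$ are distinct. Discard the $O(d)$ pairs $(e,f(e))$ for which $v$ holds $f(e)$. The remaining pairs form a crossing, with $Z$ equal to the whole other sparse matrix. ∎

### 4.3 Part 2: a random gadget

Let $N_1$ and $N_2$ be disjoint copies of the grid $[m]^2$. They are the two *sides* of outer nodes. A *line* is a row or a column of one of these grids. Each side has $2m$ lines, and each node lies on two lines.

For every line $\ell$ and every $a\in[8]$, choose a uniformly random function $h_{\ell,a}$ from the side opposite to $\ell$ to $[m]$. All choices are independent. The gadget is defined as follows:

- There is a middle node $(\ell,a,y)$ for every line $\ell$, every $a\in[8]$ and every $y\in[m]$.
- Sparse edges join $(\ell,a,y)$ to all nodes of $\ell$ and to all nodes of $h_{\ell,a}^{-1}(y)$.
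- General edges join every node of $N_1$ to every node of $N_2$.

There are $32m^2$ middle nodes. An outer node is adjacent to $16m$ middle nodes through its own two lines, and to another $16m$ through the lines of the opposite side. A general edge lies in exactly $32$ triangles, eight for each of the four lines through its endpoints.

For a line $\ell$ and a set $W$ of nodes on the opposite side, let
$$
\Gamma_\ell(W)=\bigl\{(\ell,a,h_{\ell,a}(w)) : a\in[8],\ w\in W\bigr\}.
$$
We say that $\ell$ *compresses* $W$ if $|\Gamma_\ell(W)|<|W|/8$. A compressed set is nonempty, so it has $|\Gamma_\ell(W)|\ge8$ and hence $|W|>64$.

**Lemma 4.3.** Fix a line $\ell$, a set $U$ of $b$ nodes on the opposite side, and an integer $1\le s\le2m$. The probability that $\ell$ compresses some $s$-element subset of $U$ is at most
$$
\left(\frac{b\,s^6}{2^{18}\,m^7}\right)^{s}.
$$

*Proof.* We may assume $64<s\le b$. Fix $W\subseteq U$ with $|W|=s$, and let $t=\lfloor s/8\rfloor$. If $\ell$ compresses $W$, then each of the eight functions $h_{\ell,a}$ maps $W$ into a set of size $t$. For one function this has probability at most
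$$
\binom mt\Bigl(\frac tm\Bigr)^s\le e^t\Bigl(\frac tm\Bigr)^{s-t}\le e^{s/8}\Bigl(\frac s{8m}\Bigr)^{7s/8}.
$$
The eight functions are independent, and there are at most $(eb/s)^s$ choices of $W$. The total is at most $\bigl(e^2bs^6/(8m)^7\bigr)^s$, and $e^2/8^7<2^{-18}$. ∎

**Lemma 4.4.** For every sufficiently large $m$, the functions can be chosen so that the following hold.

(a) Every set $h_{\ell,a}^{-1}(y)$ has at most $2m$ nodes.

(b) No line compresses a set of size at most $m^{3/4}$.

(c) For every set $U$ of $b\ge1$ nodes on one side, fewer than $\sqrt{b/2}$ lines of the opposite side compress a set $W\subseteq U$ with $m^{3/4}<|W|\le2m^2/b$.

*Proof.* We show that each property fails with probability $o(1)$.

(a) The size of each of the $32m^2$ sets is binomial with mean $m$. By the Chernoff bound it exceeds $2m$ with probability at most $e^{-m/3}$.

(b) Apply Lemma 4.3 with $U$ equal to the whole side, so that $b=m^2$. For $s\le m^{3/4}$ we have $bs^6/m^7\le m^{-1/2}$. Compressed sets have $s>64$, so the failure probability is at most $4m\sum_{s>64}m^{-s/2}=o(1)$.

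(c) We may assume $b<2m^{5/4}$, since otherwise the range of sizes is empty. Fix $U$ and a line. Every relevant size $s$ satisfies $s\le b$ and $bs\le2m^2$, and hence $s\le2m$. Therefore
$$
\frac{bs^6}{2^{18}m^7}\le\frac{2m^2(2m)^5}{2^{18}m^7}=2^{-12}.
$$
By Lemma 4.3, the line compresses a subset of $U$ of a relevant size with probability at most $\sum_{s>m^{3/4}}2^{-12s}\le2^{-m^{3/4}}$. For a fixed $U$, these events are independent for different lines.

Let $g=\lceil\sqrt{b/2}\,\rceil$. Then $b=\sqrt{b/2}\cdot\sqrt{2b}\le2gm^{5/8}$. On a given side there are at most $m^{2b}$ choices of $U$, and there are at most $(2m)^g$ choices of $g$ opposite lines. So (c) fails for this side and this $b$ with probability at most
$$
m^{2b}\,(2m)^g\,2^{-gm^{3/4}}\le\Bigl(m^{4m^{5/8}}\cdot2m\cdot2^{-m^{3/4}}\Bigr)^{g}\le m^{-3}
$$
for large $m$. Summing over the two sides and at most $m^2$ values of $b$ gives $o(1)$. ∎

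Fix such functions. By (a), both sparse matrices of the gadget have maximum degree at most $32m$.

### 4.4 Part 3: small sets have large shadows

**Lemma 4.5.** Every set $S$ of at most $m^2$ general edges of the gadget satisfies $|\partial S|\ge|S|/8$.

*Proof.* Let $S$ be an inclusion-minimal counterexample. It is nonempty. For an endpoint $u$ of an edge of $S$, let $S(u)$ be the set of nodes joined to $u$ by $S$. Let $\partial_uS$ be the set of edges of $\partial S$ incident to $u$.

We first show that *both lines through $u$ compress $S(u)$*. Let $S'$ be obtained from $S$ by deleting all edges at $u$. A sparse edge at $u$ shares triangles only with general edges at $u$, so $\partial S'\subseteq\partial S\setminus\partial_uS$. Since $S$ is a counterexample and $S'$ is not,
$$
|\partial_uS|\le|\partial S|-|\partial S'|<\frac{|S|}8-\frac{|S'|}8=\frac{|S(u)|}8 .
$$
If $\ell$ is a line through $u$, then every node of $\Gamma_\ell(S(u))$ is adjacent to $u$ and to a node of $S(u)$. Hence $|\Gamma_\ell(S(u))|\le|\partial_uS|$, which proves the claim. By property (b), it follows that $|S(u)|>m^{3/4}$.

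Let $U_1\subseteq N_1$ and $U_2\subseteq N_2$ be the sets of endpoints of $S$. Lemma 4.4 is symmetric in the two sides, so we may assume $|U_1|\ge|U_2|=b$. As $|S|\le m^2$, fewer than $b/2$ nodes $u\in U_1$ have $|S(u)|>2m^2/b$. Thus at least $b/2$ nodes $u\in U_1$ satisfy
$$
S(u)\subseteq U_2\qquad\text{and}\qquad m^{3/4}<|S(u)|\le2m^2/b .
$$
If these nodes occupy $\alpha$ rows and $\beta$ columns of the grid, then $\alpha\beta\ge b/2$. So they meet at least $\sqrt{b/2}$ lines. Each of these lines compresses a subset of $U_2$ with size in the displayed range, which contradicts property (c). ∎

### 4.5 Wrap up

*Proof of Theorem 4.1.* We may assume that $d$ exceeds a large constant. Let $m=\lfloor d/32\rfloor$, so that $32m^2\le n$. Take $\lfloor n/(32m^2)\rfloor\ge n/(64m^2)$ disjoint copies of the gadget, and add isolated nodes until each class has $n$ nodes. Both sparse matrices are in $\mathsf{US}$.

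Each copy has $m^4$ general edges, so there are at least $nm^2/64$ in total. In any layout, some computer holds a set $S$ of $\lceil m^2/64\rceil\le m^2$ of them. Shadows in different copies are disjoint, so Lemma 4.5 gives $|\partial S|\ge|S|/8$.

Lemma 4.2 with $\mu=32$ now gives a crossing of size at least $m^2/2^{15}-O(d)=\Omega(d^2)$. The theorem follows from Lemma 3.2. ∎

The edges $e_a$ of this crossing are general. By Remark 3.3(a), the bound for $\mathsf{US}\times\mathsf{US}=\mathsf{GM}$ therefore holds over every semiring with $n^{\Theta(1)}$ elements. For $\sqrt n\le d=o(n)$, the same proof with $m=\lfloor\sqrt n/32\rfloor$ gives $\Omega(n)$ rounds.

## 5 More general lower bounds

### 5.1 Broadcasting and aggregation

The logarithmic bounds of [1] are stated for three sparse matrices. Here we check that they survive when a general matrix may be concentrated on few computers and the algorithm is randomized. We need two known facts.

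- Suppose that each computer holds at most one input bit, and that a fixed computer outputs a Boolean function $f$ after $T$ deterministic rounds. Then $f$ has degree $2^{O(T)}$ as a real multilinear polynomial. This is [1, Lemma 6.4], which builds on [13].
- Suppose that $f\colon\{0,1\}^N\to\{0,1\}$ is $0$ at the zero vector and $1$ at every unit vector. Then every real polynomial that is within $1/3$ of $f$ on $\{0,1\}^N$ has degree $\Omega(\sqrt N)$ [14].

**Lemma 5.1.** Let $d\le n^{1/4}$. Consider an operation with one general matrix in which some sparse family is uncapped, or neither sparse family is $\mathsf{US}$. Its complexity is $\Omega(\log n)$.

*Proof.* The support consists of $n$ triangles that share one edge, the *spine*. If some sparse family is uncapped, the spine belongs to the other sparse matrix. Otherwise it belongs to the general matrix. By Section 2.2, this support is allowed.

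*Case 1: the spine is an input.* Set all edges of the other input to $1$, so that all $n$ outputs equal the value of the spine. Suppose first that some computer holds more than $\sqrt n$ outputs. Then the output matrix is general and the other two are sparse. Pairing each of these outputs with the third edge of its triangle gives a crossing of size $\sqrt n-O(d)$, where $Z$ consists of the spine. Lemma 3.2 applies.

Otherwise at least $\sqrt n$ computers hold an output, and we argue as in [1, Lemma 6.9]. Fix random bits for which the algorithm is correct for both spine values $0$ and $1$, and compare the two executions. Initially they differ at one computer. In each round, a computer at which they differ can affect at most two others, namely its recipients in the two executions. Hence $3^T\ge\sqrt n$.

*Case 2: the spine is the output.* At least one input matrix is sparse, and its edges are held by $N=\Omega(n/d)$ computers. Put a bit $x_a$ on one edge at each of these computers, and set the other edges of this matrix to $0$. Set all edges of the other input to $1$.

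Let $f(x)$ indicate whether the correct output $\sum_ax_a$ is nonzero in $\mathbb F$. By the first fact and averaging over the random bits, the probability of reporting a nonzero output is a polynomial of degree $2^{O(T)}$ in $x$. It is within $1/3$ of $f$, so the second fact gives $T=\Omega(\log N)=\Omega(\log n)$. ∎

### 5.2 Lower bound for $[\mathsf{BD}:\mathsf{BD}:\mathsf{GM}]$

The support and the random coloring in the next proof come from [4], which treats the case of a general output.

**Lemma 5.2.** Let $d\le\sqrt n$. An operation with one general matrix and two uncapped families has complexity $\Omega(d\sqrt n)$.

*Proof.* Join a set $M$ of $d$ middle nodes to all outer nodes, and let the general matrix be complete. Some computer $v$ holds at least $n$ general edges; consider exactly $n$ of them.

Fewer than $\sqrt n$ nodes of $V_1$ are incident to more than $\sqrt n$ of these edges. The edges at these nodes have degree at most $\sqrt n$ at each node of $V_2$. The other edges have degree at most $\sqrt n$ at each node of $V_1$. By symmetry, we may therefore assume that $v$ holds a set $S$ of at least $n/2$ general edges with $|S(u)|\le\sqrt n$ for all $u\in V_1$. As before, $S(u)$ is the set of nodes joined to $u$ by $S$.

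Choose $h\colon V_2\to M$ uniformly at random. A set of $t\le d$ nodes receives at least $t-\binom t2/d\ge t/2$ distinct values in expectation. Hence
$$
\mathbb E\,|h(S(u))|\ge\tfrac12\min\{|S(u)|,d\}\ge\frac{d}{2\sqrt n}\,|S(u)| .
$$
Fix $h$ with $\sum_{u\in V_1}|h(S(u))|\ge d\sqrt n/4$, and let $Z=\{\{w,h(w)\}:w\in V_2\}$.

For each $u\in V_1$ and $z\in h(S(u))$, choose one $w\in S(u)$ with $h(w)=z$. Pair the edge $\{u,w\}$ with $\{u,z\}$. The only triangle through $\{u,w\}$ that uses $Z$ is $\{u,w,z\}$, and the edges $\{u,z\}$ are distinct. After we discard the $O(d)$ pairs whose sparse edge is held by $v$, we have a crossing of size $\Omega(d\sqrt n)$. Apply Lemma 3.2. ∎

### 5.3 Lower bound for $[\mathsf{US}:\mathsf{GM}:\mathsf{GM}]$

Now the sparse matrix joins $V_1$ to $V_2$, and we let both general matrices be complete.

**Lemma 5.3.** Let the sparse matrix be the union of $\Delta\le d$ perfect matchings. Assume that every set $U\subseteq V_1\cup V_2$ with $|U|\le s$ has at least $\eta|U|$ matching edges leaving it, counted with multiplicity. Then every layout has a crossing of size at least $\min\{s/2-O(d),\ \eta n/\Delta\}$.

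*Proof.* Some computer $v$ holds at least $2n$ general edges. For $z\in V_0$, let $U_z$ be the set of outer nodes $u$ such that $v$ holds $\{u,z\}$. Then $\sum_z|U_z|\ge2n$.

*Case 1: $|U_z|>s$ for some $z$.* By symmetry, assume $|U_z\cap V_1|>s/2$. Let $\pi\colon V_1\to V_2$ be one of the matchings. For $u\in U_z\cap V_1$, pair $\{u,z\}$ with $\{u,\pi(u)\}$. Let $Z$ contain all edges between $V_0$ and $V_2$. Discarding the $O(d)$ pairs whose sparse edge is held by $v$ leaves a crossing.

*Case 2: $|U_z|\le s$ for all $z$.* There are at least $2\eta n$ ways to choose $z$ and a matching edge leaving $U_z$. At least $\eta n/\Delta$ of them use the same matching $\pi$ and have their endpoint in $U_z$ on the same side, say $V_1$.

This gives at least $\eta n/\Delta$ pairs $(u,z)$ such that $v$ holds $\{u,z\}$ but not $\{\pi(u),z\}$. These pairs of edges form a crossing, with $Z$ equal to the matching $\pi$. ∎

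**Corollary 5.4.** Every operation in $[\mathsf{US}:\mathsf{GM}:\mathsf{GM}]$ has complexity $\Omega(\sqrt n)$ for $d=2$, and $\Omega(n)$ for $3\le d=o(n)$.

*Proof.* For $d=2$, use a cycle of length $2n$, with $\Delta=2$, $s=\sqrt n$ and $\eta=1/\sqrt n$.

For $d\ge3$, use a union of three perfect matchings between $V_1$ and $V_2$ whose second largest adjacency eigenvalue is at most $2\sqrt2$. Such multigraphs exist for every $n$ [15]. By the spectral bound on edge expansion [16], we can take $\Delta=3$, $s=n$ and $\eta=(3-2\sqrt2)/2$.

In both cases apply Lemmas 5.3 and 3.2. ∎

## 6 Matching algorithms

### 6.1 Preliminaries

We use the following result of [1].

**Lemma 6.1** ([1, Lemma 3.1])**.** Consider a set of at most $\kappa n$ triangles in which each edge occurs at most $\mu$ times. If each computer holds at most $D$ edges of these triangles, then they can be processed in $O(\kappa+D+\log\mu)$ rounds.

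Alternatively, we can assign triangles to computers directly. A *contact* is a pair $(v,e)$ such that $e$ is an edge of a triangle assigned to $v$, and $e$ is held by another computer. The contact *involves* both $v$ and the holder of $e$.

**Lemma 6.2.** If each computer is involved in at most $C$ contacts, then the assigned triangles can be processed in $2C$ rounds.

*Proof.* First send one input value for each contact with an input edge. Then compute locally, and send one partial sum for each contact with an output edge. In each phase, the senders and recipients form a bipartite multigraph of maximum degree at most $C$. A proper edge coloring with $C$ colors gives the schedule. ∎

We also need the *block layout* of a product of two $n$-element sets. Split each set into $g=\lfloor\sqrt n\rfloor$ groups whose sizes differ by at most one. A *block* is a product of two groups, so it has $\Theta(n)$ pairs. List the $n^2$ pairs block by block, lexicographically within each block, and give $n$ consecutive pairs to each computer. Then each computer meets $O(1)$ blocks, and each group is met by $O(\sqrt n)$ computers.

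Note that a matrix in any sparse family, including $\mathsf{BD}$, has at most $2dn$ edges.

### 6.2 Algorithms for one general matrix

The first bound in the next lemma is essentially [1, Theorem 5.2].

**Lemma 6.3.** With one general matrix and at least one capped family, $O(d^2+\log n)$ rounds suffice. If both families are capped and one of them is $\mathsf{US}$, then $O(d^2)$ rounds suffice.

*Proof.* If one sparse matrix is capped, each edge of the other lies in at most $d$ triangles. So there are at most $2d^2n$ triangles. Deal the general edges to the computers cyclically, starting with those that lie in a triangle. Then apply Lemma 6.1 with $\kappa=2d^2$, $D=O(d^2)$ and $\mu=n$.

If both families are capped, every sparse edge lies in at most $d$ triangles. If one family is $\mathsf{US}$, so does every general edge. In that case we can take $\mu=d$. ∎

**Lemma 6.4.** With one general matrix and any two sparse families, $O(d\sqrt n)$ rounds suffice.

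*Proof.* Sort each outer class by decreasing number of middle neighbors, and deal its nodes cyclically into $g$ groups. Call the first node of each group *heavy* and the others *light*. The number of middle neighbors of a light node is at most the average over the $g$ nodes dealt in the previous pass. Hence the light nodes of a group have at most $2dn/g=O(d\sqrt n)$ sparse edges in total. Use the block layout with these groups for the general matrix.

A heavy node forms at most one triangle with each edge of the sparse matrix opposite to it. So at most $4gdn$ triangles contain a heavy node. Each computer holds $O(\sqrt n)$ general edges with a heavy endpoint. Lemma 6.1 with $\kappa=4gd$, $D=O(d+\sqrt n)$ and $\mu=n$ processes these triangles in $O(d\sqrt n)$ rounds.

Assign every other triangle to the holder of its general edge. Each computer then uses $O(d\sqrt n)$ sparse edges. Each of the $O(d)$ sparse edges that it holds is used by $O(\sqrt n)$ computers. Apply Lemma 6.2. ∎

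### 6.3 Algorithms for two general matrices

**Lemma 6.5.** With two general matrices and any sparse family, $O(dn)$ rounds suffice. If the family is $\mathsf{US}$ and $d=2$, then $O(\sqrt n)$ rounds suffice.

*Proof.* For the first claim, give each computer one middle node, together with all edges and triangles at that node. Each computer is involved in $O(dn)$ contacts, and Lemma 6.2 applies.

For the second claim, extend the sparse matrix to a $2$-regular bipartite multigraph. In each of its cycles $u_1w_1u_2w_2\dots u_tw_t$, list the pairs $(u_a,w_a)$ in the order $1,t,2,t-1,\dots$, and concatenate these lists. This numbers both $V_1$ and $V_2$ by $[n]$ so that adjacent nodes have numbers that differ by at most $2$.

Take the block layout of $V_0\times[n]$, with intervals as the groups of $[n]$. The computer that receives $(z,a)$ holds the edges from $z$ to both outer nodes numbered $a$. Its pairs form $O(\sqrt n)$ *runs*, each consisting of one node $z$ and an interval of numbers.

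Assign each triangle to the holder of its edge between $V_0$ and $V_1$. A computer uses $O(\sqrt n)$ sparse edges, and each sparse edge is used by $O(\sqrt n)$ computers. A contact with a general edge arises only when $(z,a)$ and $(z,a')$ belong to different computers and $|a-a'|\le2$. This happens $O(1)$ times per run. Apply Lemma 6.2. ∎

### 6.4 Wrap up

We can now state the classification. In both theorems the field has $n^{\Theta(1)}$ elements, and the complexity refers to the worst support with the best layout.

**Theorem 6.6.** Let $1\le d\le\sqrt n$. Consider an operation with one general matrix and two families among $\mathsf{US},\mathsf{RS},\mathsf{CS},\mathsf{BD},\mathsf{AS}$. Its deterministic and randomized complexity is

1. $\Theta(d^2)$ if both families are capped and at least one is $\mathsf{US}$,
2. $\Theta(d\sqrt n)$ if neither family is capped,
3. $\Theta(d^2+\log n)$ otherwise.

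*Proof.* The upper bounds are Lemmas 6.3 and 6.4. Every sparse family contains $\mathsf{US}$, so Theorem 4.1 gives $\Omega(d^2)$ in all cases. Lemma 5.2 gives the lower bound in case 2. In case 3, Lemma 5.1 gives $\Omega(\log n)$ for $d\le n^{1/4}$, and for larger $d$ the term $d^2$ dominates. ∎

**Theorem 6.7.** For constant $d\ge3$, every operation with two general matrices and one sparse family has deterministic and randomized complexity $\Theta(n)$. For $d=2$, every operation in $[\mathsf{US}:\mathsf{GM}:\mathsf{GM}]$ has complexity $\Theta(\sqrt n)$.

*Proof.* Combine Corollary 5.4 and Lemma 6.5, using again that every sparse family contains $\mathsf{US}$. ∎
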